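# A Short Proof of the Student Guarantee for Stitch-Imitate-Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does a student that clones imperfect experts, while also learning from reward, approach the optimal policy? Snyder, Qian and Wei (2026) answer this for the population version of their algorithm Stitch-Imitate-Optimize (SIO). Their proof uses nine lemmas and tracks the Hellinger distance from the student to the experts. We prove their theorem from two short lemmas, without ever showing that the student resembles the experts. The first idea is that cloning costs at most the weight it puts on suboptimal actions. The second is that a policy that does well on the advantages of a near-optimal policy is itself near-optimal. The shorter argument also gives more: it allows stochastic experts, and it improves the student's regret from order $T^{3/4+\zeta/2}$ to order $\sqrt T$, where $t^{-\zeta}$ is the decay of the cloning weight.

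## 1 Introduction

A learner with several imperfect experts should use them where they help and surpass them elsewhere. SIO (Snyder et al., 2026) does this with two policies. A *selector* decides, state by state, whether an expert or the *student* acts. The student learns from reward and by behavior cloning (BC) of the selected experts. Only the student is deployed, so the main theorem about SIO (their Theorem 2) bounds the student's regret.

Two features keep this theorem from being a standard consequence of mirror ascent. The BC term can pull the student toward bad actions. The student is also trained on the advantages of the *behavior policy* induced by the selector, and not on its own. The existing proof, which is the only one we know of, treats both by showing that the student tracks the behavior policy. Most of its length goes into this tracking statement.

We show that tracking is unnecessary, and handle each feature with one elementary inequality.

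Our contributions are:

- We give a short proof of the student guarantee (Theorem 2 and Corollary 1), including the behavior-policy guarantee on which it rests (Theorem 1). The only outside results used are the performance difference lemma and Pinsker's inequality.
- We obtain a stronger bound under weaker assumptions. The regret is $O(\sqrt T)$, the experts may be stochastic, and concentrability is needed only for stationary policies and the given initial distribution.

## 2 Preliminaries

**Notation.** Let $[m]=\{1,\dots,m\}$, and let $\Delta_m$ and $\Delta_{\mathcal A}$ be the simplices over $[m]$ and $\mathcal A$. We set $0\log 0=0$. Pinsker's inequality states that $D_{\rm KL}(x\|y)\ge\frac12\|x-y\|_1^2$ for $x,y\in\Delta_m$.

**Environment.** The MDP has a finite action set with $|\mathcal A|\ge2$, bounded rewards, discount $\gamma\in[0,1)$ and initial distribution $d_0$. A stationary policy $\pi$ has advantage $A^\pi=Q^\pi-V^\pi$, normalized discounted state occupancy $d^\pi$, and return $J(\pi)=(1-\gamma)\mathbb E_{s\sim d_0}[V^\pi(s)]$. Let $\mu^\star$ be a deterministic optimal policy, and put

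$$L=\sup_{\pi,s,a}|A^\pi(s,a)|,\qquad A^\mu(s,\pi)=\sum_a\pi(a|s)A^\mu(s,a).$$

Thus $A^\mu(s,\mu)=0$. The performance difference lemma (Kakade & Langford, 2002) states that for all policies $\pi$ and $\mu$,

$$J(\pi)-J(\mu)=\mathbb E_{s\sim d^\pi}\left[A^\mu(s,\pi)\right].\tag{1}$$

**Experts.** There are $K\ge1$ experts $\pi^{(1)},\dots,\pi^{(K)}$. Set $\sigma=0$ if at every state $s$ some expert plays $\mu^\star(s)$ with probability one, and $\sigma=1$ otherwise. For deterministic experts, this is the $\sigma$ of Snyder et al.

### 2.1 Population SIO

The selector $p_1(\cdot|s)\in\Delta_{K+1}$ and the student $\pi_1(\cdot|s)\in\Delta_{\mathcal A}$ start uniform. In round $t$, the behavior policy is

$$\mu_t(\cdot|s)=\sum_{k=1}^Kp_t(k|s)\,\pi^{(k)}(\cdot|s)+p_t(K+1|s)\,\pi_t(\cdot|s).$$

Let $A_t(s,k)=A^{\mu_t}(s,\pi^{(k)})$ for $k\in[K]$, and let $A_t(s,K+1)=A^{\mu_t}(s,\pi_t)$. Given $\eta>0$ and BC weights $\beta_t(s)$, the updates at each state are

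$$p_{t+1}(\cdot|s)=\operatorname*{argmax}_{x\in\Delta_{K+1}}\Big\{\langle x,A_t(s,\cdot)\rangle-\eta^{-1}D_{\rm KL}(x\|p_t(\cdot|s))\Big\},\tag{2}$$

$$\begin{aligned}\pi_{t+1}(\cdot|s)=\operatorname*{argmax}_{x\in\Delta_{\mathcal A}}\Big\{&p_t(K+1|s)\Big(\langle x,A^{\mu_t}(s,\cdot)\rangle-\eta^{-1}D_{\rm KL}(x\|\pi_t(\cdot|s))\Big)\\&+\beta_t(s)\sum_{k=1}^Kp_t(k|s)\sum_a\pi^{(k)}(a|s)\log x(a)\Big\}.\end{aligned}\tag{3}$$

Algorithm 2 of Snyder et al. displays these objectives averaged over $s\sim d^{\mu_t}$. Their proofs, like ours, use the statewise maximizers. The quantity to be bounded is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(J(\mu^\star)-J(\pi_t)\big).$$

### 2.2 The Existing Guarantee

**Assumption 1** (Gap)**.** *For some $\Delta_{\min}>0$, we have $A^{\mu^\star}(s,a)\le-\Delta_{\min}$ whenever $a\ne\mu^\star(s)$.*

**Assumption 2** (Concentrability)**.** *For some $C\ge1$, we have $d^\pi\le C\,d^{\pi'}$ for all policies $\pi,\pi'$.*

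**Assumption 3** (BC weight)**.** *$\beta_t(s)=p_t(K+1|s)\,t^{-\zeta}$, where $0<\zeta\le\frac12$.*

Define

$$\kappa=\frac{C}{\Delta_{\min}},\qquad B_{\exp}=L^2T\eta+\eta^{-1}\log(K|\mathcal A|),\qquad B_{\rm opt}=\kappa B_{\exp}+\kappa^{1+1/\zeta}.$$

Under these assumptions, and for deterministic experts, Theorem 2 of Snyder et al. states that

$$\mathrm{Reg}(T)\le O\left(\sqrt{\frac{C^4L^3}{\Delta_{\min}}\,(B_{\exp}+\sigma B_{\rm opt})\,T^{1+\zeta}}\right).\tag{4}$$

Their appendix further asks that Assumption 2 hold for non-stationary policies and every initial distribution.

Two conventions are implicit in (4). First, the constant depends on $\zeta$, since their Lemma 3 absorbs a factor $12^{1/\zeta}$. Second, $CL$ is treated as at least of order one, since their Lemma 6 absorbs $C/\Delta_{\min}$ into $C^2L/\Delta_{\min}$. Without the second convention, (4) is false (Section C). Our bounds make both dependences explicit.

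## 3 Proposed Argument

**Cloning as a perturbation.** Cloning the optimal action cannot hurt the student's regret bound against that action. Cloning any other action costs at most the weight given to it. Both facts can be read off the first-order condition for (3), as Lemma 2 shows. Since the selected experts are part of $\mu_t$, the cost in round $t$ is at most $t^{-\zeta}$ times the probability that $\mu_t$ acts suboptimally.

**From advantages to returns.** The resulting regret bound is in terms of $A^{\mu_t}$. If $\mu_t$ is near-optimal, then no action has a large positive advantage on average, because the greedy policy would otherwise beat $\mu^\star$. So $-A^{\mu_t}(s,\pi_t)$ becomes nonnegative after a small correction. We may then change measure from $d^{\pi_t}$ to $d^{\mu^\star}$ in (1), as Lemma 1 shows.

## 4 Theoretical Analysis

**The regret of the behavior policy.** We begin with Theorem 1 of Snyder et al., with $\frac12$ in place of their constant $2$. It needs none of Assumptions 1–3. Write

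$$\mathrm{Reg}_{\rm stu}(\pi;s)=\sum_{t=1}^T\big(A^{\mu_t}(s,\pi)-A^{\mu_t}(s,\pi_t)\big).$$

**Theorem 1.** *Let $\mu(\cdot|s)=\sum_{k=1}^Kp_\mu(k|s)\pi^{(k)}(\cdot|s)+p_\mu(K+1|s)\mu_\perp(\cdot|s)$, where $p_\mu(\cdot|s)\in\Delta_{K+1}$ and $\mu_\perp$ is a policy. Then*

$$\sum_{t=1}^T\big(J(\mu)-J(\mu_t)\big)\le\tfrac12L^2T\eta+\eta^{-1}\log(K+1)+\mathbb E_{s\sim d^\mu}\big[p_\mu(K+1|s)\,\mathrm{Reg}_{\rm stu}(\mu_\perp;s)\big].$$

**The regret of the student policy.** Our main bound is linear in $B_{\exp}$.

**Theorem 2.** *Under Assumptions 1–3, for arbitrary experts,*

$$\mathrm{Reg}(T)\le C^2\big(7B_{\exp}+4(2\kappa)^{1/\zeta}\big).$$

*If $\sigma=0$, then also $\mathrm{Reg}(T)\le C^2(2+\Delta_{\min}^{-1})B_{\exp}$.*

Taking the geometric mean with the trivial bound $LT$ gives the original theorem.

**Corollary 1.** *Under Assumptions 1–3, with $h=\max\{1,CL\}$,*

$$\mathrm{Reg}(T)\le2^{1+\frac1{2\zeta}}\sqrt{\frac{C^2h^2L}{\Delta_{\min}}\,(B_{\exp}+\sigma B_{\rm opt})\,T}.$$

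*For $CL\ge1$ we have $C^2h^2L=C^4L^3$, so (4) holds, even with $T$ in place of $T^{1+\zeta}$.*

All proofs are in Section B. To compare rates, note that the best $\eta$ gives $B_{\exp}=2L\sqrt{T\log(K|\mathcal A|)}$. For a fixed problem, (4) is then of order $T^{3/4+\zeta/2}$. Theorem 2 gives $14C^2L\sqrt{T\log(K|\mathcal A|)}$ plus a term independent of $T$.

## 5 Discussion and limitations

**What the proof avoids.** There are no Hellinger inequalities, no stability estimate for $A^{\mu_t}-A^{\mu^\star}$, and no bounds on the distance from the experts' mixture to the student or to $\mu^\star$. The original proof ends with a Cauchy–Schwarz step that turns squared Hellinger distances into returns. That step is the source of its slower rate, and it also disappears.

**Limitations.** Like the original analysis, ours assumes exact advantages and exact updates. It does not cover the sampled PPO implementation. It bounds the harm that cloning can do, and does not quantify how much cloning speeds up early learning.

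# Supplementary Materials

## A Related Work

### A.1 Further comparisons with the original proof

**Shared steps.** Theorem 1 and the decomposition that proves it are due to Snyder et al. (2026). Our Lemma 2 starts from the same first-order condition as their Lemma 7. The way we use the gap, absorbing the BC cost after an initial block of rounds, comes from their Lemmas 3 and 9.

**Different steps.** They turn the BC term in the first-order condition into a difference of Hellinger distances. We compare with a single action and use only that its probability is at most one. Their Lemma 6 discards the nonnegative term $-A^{\mu^\star}(s,\pi_t)$, which measures the student's suboptimality, and recovers control of the student through imitation. Our Lemma 1 reads the student's return directly from its regret on $A^{\mu_t}$.

### A.2 Additional Related Work

Running an online learner at each state goes back to Even-Dar et al. (2009); see Agarwal et al. (2021) for the discounted setting. Jonckheere et al. (2025) apply this reduction to statewise mixtures of fixed experts. Lemma 2 follows the usual analysis of mirror descent (Beck & Teboulle, 2003), with one term left unlinearized as in Duchi et al. (2010).

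Changing measure on the nonnegative function $\max_aA^\mu(s,a)$ is a device of Kakade & Langford (2002), also used by Scherrer & Geist (2013). They deduce near-optimality from a small greedy advantage. Lemma 1 uses the converse implication and applies it to a second policy.

## B Omitted Proofs

Both theorems use Lemma 2, a statement about the simplex alone, which is proved in Section B.3. We write $\mathbb E_\pi$ for $\mathbb E_{s\sim d^\pi}$ and $\mathbb E_\star$ for $\mathbb E_{s\sim d^{\mu^\star}}$. Sums over $t$ run from $1$ to $T$.

### B.1 The Regret of the Behavior Policy

*Proof of Theorem 1.* We have $\langle p_t(\cdot|s),A_t(s,\cdot)\rangle=A^{\mu_t}(s,\mu_t)=0$. Hence Lemma 2, applied to (2) with $c_t=0$, gives $p_t(k|s)>0$ and

$$\sum_tA_t(s,k)\le\tfrac12L^2T\eta+\eta^{-1}\log(K+1)\qquad\text{for all $s$ and $k\in[K+1]$}.$$

By linearity,

$$A^{\mu_t}(s,\mu)=\sum_{k=1}^{K+1}p_\mu(k|s)A_t(s,k)+p_\mu(K+1|s)\big(A^{\mu_t}(s,\mu_\perp)-A^{\mu_t}(s,\pi_t)\big).$$

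Sum over $t$, take $\mathbb E_\mu$, and apply (1). □

### B.2 The Regret of the Student Policy

**Lemma 1** (From advantages to returns)**.** *Under Assumption 2, all policies $\mu$ and $\pi$ satisfy*

$$J(\mu^\star)-J(\pi)\le C^2\big(J(\mu^\star)-J(\mu)\big)+C\,\mathbb E_\star\big[A^\mu(s,\mu^\star)-A^\mu(s,\pi)\big].$$

*Proof.* Let $\delta=J(\mu^\star)-J(\mu)\ge0$ and $g(s)=\max_aA^\mu(s,a)$. Let $\nu$ be a policy that plays a maximizing action at each state. Both $g(s)$ and $g(s)-A^\mu(s,\pi)$ are nonnegative, so we may change measure on each. By (1),

$$\mathbb E_\star[g]\le C\,\mathbb E_\nu[g]=C\big(J(\nu)-J(\mu)\big)\le C\delta,$$

and therefore

$$J(\mu)-J(\pi)\le\mathbb E_\pi\big[g(s)-A^\mu(s,\pi)\big]\le C\,\mathbb E_\star\big[g(s)-A^\mu(s,\pi)\big]\le C^2\delta-C\,\mathbb E_\star\big[A^\mu(s,\pi)\big].$$

Add the inequality $\delta\le C\delta=C\,\mathbb E_\star[A^\mu(s,\mu^\star)]$. □

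*Proof of Theorem 2.* Write $B=B_{\exp}$, and define

$$\delta_t=J(\mu^\star)-J(\mu_t),\qquad e_t=\mathbb E_\star\big[1-\mu_t(\mu^\star(s)|s)\big],\qquad D=\sum_t\delta_t,\qquad W=\sum_tt^{-\zeta}e_t.$$

Divide the objective in (3) by $p_t(K+1|s)>0$. By Assumption 3, the result is the update of Lemma 2 with $r_t=A^{\mu_t}(s,\cdot)$ and

$$c_t(a)=t^{-\zeta}\sum_{k=1}^Kp_t(k|s)\pi^{(k)}(a|s)\le t^{-\zeta}\mu_t(a|s).$$

Taking $i=\mu^\star(s)$ in that lemma and averaging over $s$ gives

$$\mathbb E_\star\big[\mathrm{Reg}_{\rm stu}(\mu^\star;s)\big]\le B+W.\tag{5}$$

Summing Lemma 1 over the pairs $(\mu_t,\pi_t)$ now yields

$$\mathrm{Reg}(T)\le C^2D+C(B+W).\tag{6}$$

It remains to bound $D$ and $W$. By (1) and Assumptions 1 and 2,

$$\delta_t=\mathbb E_{\mu_t}\big[-A^{\mu^\star}(s,\mu_t)\big]\ge\Delta_{\min}\,\mathbb E_{\mu_t}\big[1-\mu_t(\mu^\star(s)|s)\big]\ge e_t/\kappa.\tag{7}$$

We apply Theorem 1 with $\mu=\mu^\star$. Its first two terms sum to at most $B$, since $K+1\le K|\mathcal A|$.

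If $\sigma=0$, let $p_\mu$ pick an expert that plays $\mu^\star(s)$. Then $D\le B$, and (7) gives $W\le\kappa B$. So (6) is at most $C^2(2+\Delta_{\min}^{-1})B$.

In general, take $p_\mu(K+1|s)=1$ and $\mu_\perp=\mu^\star$. Then $D\le2B+W$ by (5). Let $M=(2\kappa)^{1/\zeta}$. The term $t^{-\zeta}e_t$ is at most $1$ for $t\le M$, and by (7) it is at most $\delta_t/2$ for $t>M$. Hence

$$W\le M+\tfrac12D\le M+B+\tfrac12W,$$

so $W\le2B+2M$. Thus (6) is at most $C^2(3B+2W)\le C^2(7B+4M)$. □

*Proof of Corollary 1.* Let $\Lambda=C^2h^2/\Delta_{\min}$. Assumption 1 gives $L\ge\Delta_{\min}$, so $h\ge\max\{1,\Delta_{\min}\}$. Consequently $C^2(2+\Delta_{\min}^{-1})\le3\Lambda$ and $C^2\le\Lambda\kappa$. Using the second bound of Theorem 2 when $\sigma=0$ and the first when $\sigma=1$, we get

$$\mathrm{Reg}(T)\le2^{2+1/\zeta}\Lambda\,(B_{\exp}+\sigma B_{\rm opt}).$$

Also $0\le\mathrm{Reg}(T)\le LT$ by (1). Multiply the two bounds and take square roots. □

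### B.3 Auxiliary Lemma

**Lemma 2** (Mirror ascent with cloning)**.** *Let $r_t\in[-L,L]^m$ and $c_t\in[0,\infty)^m$. Let $x_1\in\Delta_m$ be uniform, and let*

$$x_{t+1}=\operatorname*{argmax}_{x\in\Delta_m}\Big\{\langle x,r_t\rangle-\eta^{-1}D_{\rm KL}(x\|x_t)+\sum_jc_t(j)\log x(j)\Big\}.$$

*Then every $x_t$ has positive coordinates, and for every $i\in[m]$,*

$$\sum_t\big(r_t(i)-\langle x_t,r_t\rangle\big)\le\tfrac12L^2T\eta+\eta^{-1}\log m+\sum_t\sum_{j\ne i}c_t(j).$$

*Proof.* If $x_t$ is positive then so is $x_{t+1}$, because $-z\log z$ has infinite slope at $z=0$. The derivative of the objective at $x_{t+1}$ toward the $i$-th vertex therefore vanishes. Rearranged, this says

$$\begin{aligned}r_t(i)-\langle x_t,r_t\rangle={}&\eta^{-1}\log\frac{x_{t+1}(i)}{x_t(i)}+\Big[\langle x_{t+1}-x_t,r_t\rangle-\eta^{-1}D_{\rm KL}(x_{t+1}\|x_t)\Big]\\&+\Big[\sum_jc_t(j)-\frac{c_t(i)}{x_{t+1}(i)}\Big].\end{aligned}$$

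With $z=\|x_{t+1}-x_t\|_1$, Pinsker's inequality bounds the first bracket by $Lz-z^2/(2\eta)\le\frac12L^2\eta$. Since $x_{t+1}(i)\le1$, the second bracket is at most $\sum_{j\ne i}c_t(j)$. On summing over $t$, the logarithms telescope to $\log(m\,x_{T+1}(i))\le\log m$. □

## C The Scale Convention

This section is not used in the proofs. It shows that $h$ in Corollary 1 cannot be replaced by $CL$ when $CL$ is small, so any proof of (4) needs the convention noted in Section 2.2.

Take one state and two actions, with rewards $\varepsilon=1/T$ and $0$. Take two deterministic experts, one for each action, and $\eta=1$. Then $C=1$, $L=\Delta_{\min}=\varepsilon$, $\sigma=0$, and $p_t(1)/p_t(2)=e^{(t-1)\varepsilon}$.

Let $o_t=\pi_t(1)/\pi_t(2)$ be the student's odds of the better action. The objective in (3) is a sum of two concave functions of $x(1)$. They are maximized at odds $o_te^{\varepsilon}$ and $e^{(t-1)\varepsilon}$, so $o_{t+1}$ is at most the larger of these. By induction, $o_t\le e^{(t-1)\varepsilon}\le e$ for $t\le T$. Hence

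$$\mathrm{Reg}(T)=\varepsilon\sum_t\pi_t(2)\ge\frac1{1+e}.$$

The square root in (4), however, equals $\sqrt{(\varepsilon+\log4)\,T^{\zeta-1}}$, which tends to $0$ as $T\to\infty$.
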